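# Solving the Gini Ad Planning Subproblem Using Level Sets

Claude

*Autonomous unpublished manuscript*

We study the single-campaign problem at the core of Lejeune and Turner's decomposition method for online advertising. A campaign buys impressions from audience segments at fixed prices, without supply limits, and pays for both uneven spreading and unmet demand. Their main theorem states that it is optimal either to buy nothing or to spread all demand proportionally over some number of the cheapest segments, and it identifies that number. First, we give a short, self-contained proof of this theorem, which slices an allocation into level sets and bounds the cost of each by completing a square. Second, we show that when demand and the spreading weight are positive, the same computation identifies every optimal solution. Finally, we extend the theorem to spread penalties that charge each level set a concave function of its size, with no charge for the empty set.

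*Key words:* Online Advertising, Gini Index, Level Sets, Threshold Solutions

## 1. Introduction

Publishers of guaranteed display advertising promise each advertiser a number of *impressions*, and advertisers want those impressions to represent the whole audience they target. Lejeune and Turner (2019) measure departures from this ideal with the Gini index. Their planning algorithm puts a price on each audience segment and then solves one subproblem per campaign. It is fast because their Theorem 1 solves each subproblem in closed form. The proof of that theorem, however, passes through a chain of reformulations and an eight-term expansion of the Gini sum. Our goals are to (1) prove the theorem directly and at full strength; (2) describe the optimal solutions when there are ties; and (3) isolate the one property of the Gini penalty, concavity, that produces the threshold structure.

We first review the earlier work on which our argument draws, and state the model. We then present the theorem, describe the solution set, and compare the two proofs. We close with an extension. Proofs are in the appendix, and §A.1 alone contains the entire proof of the theorem.

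## 2. Background

### 2.1. Advertising Background

One stream of research spreads impressions by penalizing the squared distance from a proportional allocation; see Ghosh et al. (2009) and Bharadwaj et al. (2012). Lejeune and Turner (2019) instead penalize absolute differences between pairs of segments. To solve their subproblem, they disaggregate segments into single impressions, use transfers to show that optimal allocations decrease with price, remove the absolute values, re-aggregate, and change variables to obtain a continuous knapsack problem. Theirs is the only earlier proof of which we are aware. Our comparisons and numbering refer to their manuscript of December 14, 2018.

### 2.2. Optimization Background

Our proof combines two known ideas. The first is to write a function of a vector as an integral over its level sets. For the Gini mean difference this formula is classical (Yitzhaki and Schechtman 2013, §2.1.2), and it is an instance of the Lovász (1983) extension. Hein and Setzer (2011) and Bühler et al. (2013) use level sets in the same way to pass between continuous and set-valued ratio problems. The increments of Lejeune and Turner are this decomposition, applied to an allocation already known to be monotone.

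The second idea is that a linear set function plus a concave function of total weight can be minimized by sorting. Shen et al. (2003) and Shu et al. (2005) exploit this structure in location-inventory models. The step of bounding a set function above by a linear one, and then selecting the elements with negative coefficients, also appears in Iyer and Bilmes (2012).

We claim neither idea as new. Our contribution is to show that together they replace the whole derivation of the theorem. We prove everything we use, so none of these results is invoked.

## 3. Model

We fix one campaign and omit its index. It targets $m\ge1$ audience segments, where segment $i$ has size $s_i>0$ and per-impression price $\beta_i$. The campaign has demand $d\ge0$, shortfall penalty $p$, and spreading weight $\psi\ge0$. The prices and the penalty may be any real numbers. The variables are the proportions $x_i$ and the shortfall $y$. The supply-relaxed subproblem, called (PS-j) by Lejeune and Turner, is:

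$$
\begin{aligned}
\text{(PS)}\qquad \min\ \ & z(x,y)=\psi\sum_{h<i}s_hs_i|x_h-x_i|+\sum_i\beta_is_ix_i+py\\
\text{s.t.}\ \ &\sum_i s_ix_i+y=d &&\text{(demand)}\\
&x\ge0,\quad y\ge0 &&\text{(non-negativity)}
\end{aligned}
$$

For a set $A$ of segments, we write $s(A)=\sum_{i\in A}s_i$ for its size and $\mathbf 1_A$ for its indicator vector. The total supply is $\hat s=\sum_i s_i$. We call $[k]=\{1,\dots,k\}$ a *prefix*, and count $[0]=\emptyset$ as one.

## 4. Solving the Subproblem

### 4.1. Key Ideas

Every allocation is a stack of flat layers, one for each level set $\{i:x_i>t\}$, and both cost and delivered impressions add across layers. It therefore suffices to understand a single layer $A$. Its spread cost is $\psi s(A)(\hat s-s(A))$, a concave function of its size. If we replace this function by its tangent at $s(A)$, the cost becomes linear, and the best set consists of all segments priced below a threshold. That set is a prefix, and the tangent can only overstate its cost.

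### 4.2. The Closed-Form Solution

**THEOREM 1** (Lejeune and Turner 2019). *Number the segments so that $\beta_1\le\dots\le\beta_m$, and use the following quantities:*

- *$s_i^b=\sum_{h<i}s_h$ and $s_i^a=\sum_{h>i}s_h$, the supplies before and after segment $i$;*
- *$c_i=\psi s_i(s_i^a-s_i^b)+s_i\beta_i$;*
- *$\tilde c_k=\sum_{i\le k}c_i$, $\ \tilde s_k=\sum_{i\le k}s_i$, and $\pi_k=\tilde c_k/\tilde s_k$, for $k=1,\dots,m$;*
- *$i^*$, any index that minimizes $\pi_k$.*

*If $\pi_{i^*}>p$, then $x^*=0$, $y^*=d$ is optimal for (PS), with value $pd$. If $\pi_{i^*}\le p$, then*

$$
y^*=0,\qquad x_i^*=\begin{cases}d/\tilde s_{i^*}&\text{for } i\le i^*\\ 0&\text{for } i>i^*\end{cases}
$$

*is optimal, with value $\pi_{i^*}d$.*

See Appendix A.1 for the proof. We credit each delivered impression with $\lambda=\min\{p,\pi_{i^*}\}$, and show that the net cost is non-negative for (1) a prefix, by the choice of $\lambda$; (2) any set, by completing a square; and (3) any allocation, by integrating over level sets.

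### 4.3. Solution Structure

The original statement speaks of *the* optimal solution. The following proposition says exactly when that solution is unique. Let $e^0=(0,d)$ be the full-shortfall solution, with unit cost $\pi_0=p$, and let $e^k=\big((d/\tilde s_k)\mathbf 1_{[k]},\,0\big)$ for $k=1,\dots,m$.

**PROPOSITION 1.** *Suppose $\psi>0$ and $d>0$, and let $K$ be the set of indices in $\{0,\dots,m\}$ that minimize $\pi_k$. The optimal solutions of (PS) are exactly the convex combinations of $\{e^k:k\in K\}$. In particular, the optimal solution is unique if and only if $|K|=1$.*

See Appendix A.2 for the proof. As an illustration, take two segments with $s_1=s_2=1$, $\beta_1=0$, and $\beta_2=2$, and let $\psi=d=1$ and $p=2$. Then $\pi_1=\pi_2=1$, and every allocation between $(1,0)$ and $(1/2,1/2)$ is optimal.

### 4.4. Proof Comparison

Table 1 shows what takes the place of each stage of the original proof. The saving comes from never having to order the allocation. We bound all feasible solutions at once, so we do not perturb an optimal solution or even need to know beforehand that one exists.

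| Stage | Lejeune and Turner, Appendix C | Appendix A.1 |
|---|---|---|
| Handle unequal segment sizes | Disaggregate and re-aggregate (Propositions EC.3, EC.4, EC.7) | Not needed |
| Favor the cheapest segments | Transfer argument (Lemma EC.2, Theorem EC.1, Corollary EC.2) | Identity (4) |
| Remove absolute values | Reindex double sums (Proposition EC.6) | Identity (5) |
| Read off the solution | Change variables, solve a knapsack problem, change back (Propositions EC.8, EC.9, Theorem EC.2) | Identities (1) and (3) |

**Table 1** Comparison of the two proofs.

## 5. Extensions

Let $\phi$ be a real-valued concave function on $[0,\hat s]$ with $\phi(0)=0$, and consider the spread penalty

$$
\Phi(x)=\int_0^\infty\phi\big(s(\{i:x_i>t\})\big)\,dt .
$$

The choice $\phi(u)=\psi u(\hat s-u)$ recovers (PS). The choice $\phi(u)=u/\hat s-(u/\hat s)^\nu$ with $\nu>1$ gives the absolute form of the extended Gini index of Yitzhaki (1983).

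**PROPOSITION 2.** *If the Gini term of (PS) is replaced by $\Phi(x)$, then Theorem 1 holds with $\pi_k=\big(\phi(\tilde s_k)+\sum_{i\le k}s_i\beta_i\big)/\tilde s_k$.*

See Appendix A.3 for the proof.

## 6. Conclusions

The closed-form solution of the Gini subproblem follows from two facts: costs add across level sets, and the spread cost of a level set is concave in its size. Using these facts directly shortens the proof to a few identities. It also covers segment sizes that are not integers and prices of either sign, and it identifies all optimal solutions when demand and the spreading weight are positive.

## Appendix A: Proofs

### A.1. Proof of Theorem 1: The Closed-Form Solution

*Proof.* Let $\lambda=\min\{p,\pi_{i^*}\}$ and $g(x)=\psi\sum_{h<i}s_hs_i|x_h-x_i|+\sum_i s_i(\beta_i-\lambda)x_i$. By the demand constraint, every feasible solution satisfies

$$
z(x,y)=\lambda d+(p-\lambda)y+g(x). \tag{1}
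$$

We will show that $g(x)\ge0$ for all $x\ge0$. For a set $A$, write

$$
F(A)=g(\mathbf 1_A)=\psi s(A)\big(\hat s-s(A)\big)+\sum_{i\in A}s_i(\beta_i-\lambda). \tag{2}
$$

**(Prefixes)** In $\sum_{i\le k}s_i(s_i^a-s_i^b)$, each pair of segments within $[k]$ appears once with each sign, which leaves $\tilde s_k(\hat s-\tilde s_k)$. Hence $F(\emptyset)=0$ and, for $k\ge1$,

$$
F([k])=\tilde c_k-\lambda\tilde s_k=\tilde s_k(\pi_k-\lambda)\ge0. \tag{3}
$$

**(Sets)** Given any set $A$, let $r_i=\beta_i-\lambda+\psi(\hat s-2s(A))$ and $P=\{i:r_i<0\}$. Since prices are sorted, $P$ is a prefix. Substituting in (2) gives

$$
F(A)=F(P)+\Big(\sum_{i\in A}s_ir_i-\sum_{i\in P}s_ir_i\Big)+\psi\big(s(A)-s(P)\big)^2\ \ge\ 0, \tag{4}
$$

where the middle term is non-negative because $P$ collects exactly the negative $r_i$.

**(Allocations)** Given $x\ge0$, let $A_t=\{i:x_i>t\}$. The set $A_t$ contains $i$ for a range of $t\ge0$ of length $x_i$, and contains exactly one of $h$ and $i$ for a range of length $|x_h-x_i|$. Therefore,

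$$
g(x)=\int_0^\infty F(A_t)\,dt\ \ge\ 0. \tag{5}
$$

Since $p\ge\lambda$, (1) now shows that every feasible solution costs at least $\lambda d$. The stated solution is feasible and attains this bound. Indeed, if $\pi_{i^*}>p$, it costs $pd=\lambda d$. Otherwise, $y^*=0$ and $g(x^*)=(d/\tilde s_{i^*})F([i^*])=0$ by (3). □

The multi-period method of Lejeune and Turner also uses the variant in which shortfall is forbidden ($p=+\infty$). The same proof applies, with $\lambda=\pi_{i^*}$ and the $y$ terms deleted.

### A.2. Proof of Proposition 1: All Optimal Solutions

*Proof.* By (1) and (3), $e^k$ costs $\pi_kd$. Thus each $e^k$ with $k\in K$ is optimal, and since (PS) is convex, so is every convex combination of them.

Conversely, let $(x,y)$ be optimal. By (1), $(p-\lambda)y=0$ and $g(x)=0$. The integrand in (5) is a non-negative, right-continuous step function, so $F(A_t)=0$ for all $t\ge0$. For $A=A_t$, all three terms in (4) must then vanish. The second forces $P\subseteq A_t$, and the third forces $s(P)=s(A_t)$ because $\psi>0$. Hence $A_t=P$, and by (3) every nonempty $A_t$ is a prefix $[k]$ with $k\in K$.

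For $k\ge1$, let $\delta_k$ be the length of $\{t\ge0:A_t=[k]\}$. Then $x=\sum_k\delta_k\mathbf 1_{[k]}$, and so

$$
(x,y)=\frac yd\,e^0+\sum_{k=1}^m\frac{\delta_k\tilde s_k}{d}\,e^k .
$$

The weights are non-negative, vanish outside $K$, and sum to one by the demand constraint. The claim about uniqueness follows because the $e^k$ are distinct. □

### A.3. Proof of Proposition 2: Concave Spread Penalties

*Proof.* Let $g(x)=\Phi(x)+\sum_i s_i(\beta_i-\lambda)x_i$, so that $F(A)=\phi(s(A))+\sum_{i\in A}s_i(\beta_i-\lambda)$. Then (1), the identity $F([k])=\tilde s_k(\pi_k-\lambda)$, and the equality in (5) hold by definition. It remains to show that $F(A)\ge0$ when $A$ is not a prefix.

In that case $u=s(A)$ lies strictly between $0$ and $\hat s$, so $\phi$ has a supergradient $\gamma$ at $u$. Let $r_i=\beta_i-\lambda+\gamma$, let $P$ be the prefix $\{i:r_i<0\}$, and let $v=s(P)$. Then

$$
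F(A)=F(P)+\Big(\sum_{i\in A}s_ir_i-\sum_{i\in P}s_ir_i\Big)+\big(\phi(u)+\gamma(v-u)-\phi(v)\big)\ \ge\ 0,
$$

where the last term is non-negative by concavity. Since $g$ is positively homogeneous, the stated solution attains the bound $\lambda d$ exactly as in §A.1. □
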